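\documentclass[a4paper,11pt]{article}

\usepackage[left=3.25cm, right=3.25cm, top=4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Piecewise Linear Valued Constraint Satisfaction\\
in Fixed Dimension: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bodirsky, Mamino, and Viola proved that, for a fixed number of variables,
one can compute the infimum of a sum of piecewise linear cost functions, and
decide whether it is attained, in polynomial time. We give a short,
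self-contained proof that needs neither a linear programming algorithm nor an
enumeration of cells. We evaluate the objective function along polynomially
many curves $u/\eps+v+w\eps$. The least of the resulting values tends to the
infimum as $\eps\to0^+$, and it is constant exactly when the infimum is
attained.
\end{abstract}

\section{Introduction}

A \emph{valued constraint satisfaction problem} (\emph{VCSP}) asks us to
minimise a sum of cost functions, each applied to some of finitely many
variables. Over finite domains it is known which sets of cost functions make
this problem tractable and which make it NP-hard \cite{Bulatov,KKR,KO,Zhuk}.
Over the rationals, a natural class to study is that of the \emph{piecewise
linear} (\emph{PL}) cost functions. These may be discontinuous and may take the
value $+\infty$, so an instance can be infeasible, can be unbounded, or can
have a finite infimum that no assignment attains.

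The VCSP for PL cost functions is NP-hard. However, like integer programming
\cite{Lenstra}, it can be solved in polynomial time once the number of
variables is fixed. This is a theorem of Bodirsky, Mamino, and Viola
\cite{BMV}, who build on an idea from \cite{BM}. Their proof constructs the
cells into which the constraints cut the space, and bounds their number by
induction. It recognises the non-empty cells by means of Motzkin's
transposition theorem and a polynomial-time algorithm for linear programming,
and then minimises and maximises the objective function on the closure of each
cell. In fixed dimension one could use Fourier--Motzkin elimination in place of
linear programming, but one would still have to construct the cells, count
them, and optimise over each of them.

In this paper, we prove the same theorem without any of these steps. Our
algorithm only solves square systems of linear equations and evaluates the
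objective function at their solutions. Its correctness rests on a single pair
of inequalities, (\ref{eq:sandwich}) below, which settles feasibility,
boundedness, the value of the infimum, and attainment together. The one fact
about polyhedra that we need is proved in Lemma~\ref{lem:vertex}. The algorithm
is moreover strongly polynomial.

The ingredients are known. It is folklore that a \emph{continuous} PL function
on a box can be optimised by trying all vertices of a hyperplane arrangement
(see, e.g., \cite[Lemma~7]{Soltanalian}). Tightening strict inequalities by a
symbolic margin $\eps$ is the method of Dutertre and de Moura \cite{DdM}, a
symbolic bounding box was used by Seidel \cite{Seidel}, and optimising SMT
solvers report optima with infinitesimal and infinite parts \cite{nuZ}. Test
points with such parts also occur in the quantifier elimination of Loos and
Weispfenning \cite{LW}. Closest in spirit is the sampling technique of
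Bodirsky, Mamino, and Viola \cite{BMVsub,BMVlp}, who replace $\Q$ by a finite
set of Laurent series in $\eps$ for the smaller class of PL \emph{homogeneous}
cost functions. Our contribution is the observation that, with one parameter
serving for both the margin and the box, trying all vertices already solves the
general PL problem.

\section{Preliminaries}

A \emph{linear polynomial} is a function $p(x)=a_0+a_1x_1+\dots+a_dx_d$ with
rational coefficients; its \emph{gradient} is $(a_1,\dots,a_d)$. A \emph{linear
constraint} has the form $p(x)<0$, $p(x)\le0$, or $p(x)=0$, and it is
\emph{tight} at $y$ if $p(y)=0$. Constraints are \emph{independent} if their
gradients are linearly independent. The problem and its encoding are those of
\cite{BMV}.

\begin{definition}\label{def:pl}
A \emph{PL cost function} $f\colon\Q^r\to\Q\cup\{+\infty\}$ is given by a
finite list of pairwise disjoint \emph{pieces}. Each piece is described by a
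conjunction of linear constraints, and comes with a linear polynomial, or the
symbol $+\infty$, that gives the value of $f$ on it. Outside the pieces $f$ is
$+\infty$. All numerators and denominators are written in binary.
\end{definition}

\begin{definition}\label{def:vcsp}
An instance of the \emph{VCSP for PL cost functions with variables in}
$V=\{x_1,\dots,x_d\}$ is a sum $\phi=f_1+\dots+f_n$ of PL cost functions, each
applied to a tuple of variables from $V$. We must compute
$\inf\phi:=\inf_{x\in\Q^d}\phi(x)$ and decide whether it is \emph{attained},
i.e., whether $\phi(x)=\inf\phi<+\infty$ for some $x\in\Q^d$.
\end{definition}

By substituting the tuples of variables and collecting terms, we may regard
every $f_i$ as a PL cost function on $\Q^d$.

We use the textbook fact that a linear polynomial is minimised over a polytope
at a vertex (see, e.g., \cite{Schrijver}), and include its usual proof.

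\begin{lemma}\label{lem:vertex}
Let $K\subseteq\Q^d$ be a bounded set defined by finitely many linear equations
and weak linear inequalities, let $g$ be a linear polynomial, and let $x\in K$.
Then there is a point $y\in K$ with $g(y)\le g(x)$ at which $d$ independent
constraints of $K$ are tight.
\end{lemma}

\begin{proof}
Among the points $y\in K$ with $g(y)\le g(x)$, choose one with the most tight
constraints. Suppose that the gradients of these constraints do not span
$\Q^d$, and let $z\in\Q^d\setminus\{0\}$ be orthogonal to all of them. Replacing
$z$ by $-z$ if necessary, we may assume that $g$ does not increase along the ray
$y+tz$, $t\ge0$. The tight constraints stay tight on this ray. As $K$ is
bounded, there is a first $t>0$ at which a further constraint becomes tight.
This $t$ is rational and $y+tz\in K$, contradicting the choice of $y$.
\end{proof}

The phrase \emph{for small $\eps$} means: for all rational $\eps$ in some
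interval $(0,\eps_0)$ with $\eps_0>0$.

\begin{definition}\label{def:expansion}
An \emph{expansion} is a function of $\eps$ of the form $a/\eps+b+c\eps$. It is
stored as the triple $(a,b,c)\in\Q^3$.
\end{definition}

For small $\eps$, a non-zero expansion has the sign of the first non-zero entry
of its triple. Hence, for small $\eps$, two expansions compare as their triples
do in the lexicographic order. We place $+\infty$ above all triples.

\section{PL VCSPs in Fixed Dimension}

\begin{theorem}[Bodirsky, Mamino, and Viola \cite{BMV}]\label{thm:main}
For every fixed $V=\{x_1,\dots,x_d\}$, the VCSP for PL cost functions with
variables in $V$ can be solved in polynomial time.
\end{theorem}

\begin{proof}
Let $\phi=f_1+\dots+f_n$ be an instance, and let $p_1,\dots,p_k$ be the linear
polynomials that occur in its constraints. Consider the following $3k+2d$
equations in $y\in\Q^d$, with a parameter $\eps>0$:
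\begin{equation}\label{eq:test}
p_i(y)=0,\quad p_i(y)=\pm\eps\quad(1\le i\le k),
\qquad\qquad y_j=\pm1/\eps\quad(1\le j\le d).
\end{equation}
The parameter occurs only on the right-hand sides. So any $d$ independent
equations from this list have a unique solution $\gamma(\eps)$, and its
coordinates are expansions. We call $\gamma$ a \emph{test curve}. There is at
least one test curve, namely $(1/\eps,\dots,1/\eps)$.

For a test curve $\gamma$, each $p_i(\gamma(\eps))$ is an expansion, whose sign
for small $\eps$ can be read off its triple. These signs tell us which piece of
each cost function, if any, contains $\gamma(\eps)$. Adding up the corresponding
values, we obtain an expansion or $+\infty$, denoted by $\phi_\gamma$, that
equals $\phi(\gamma(\eps))$ for small $\eps$. Let $m$ be the lexicographically
least of the $\phi_\gamma$. Since there are finitely many test curves,
\begin{equation}\label{eq:min}
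m(\eps)=\min_\gamma\phi(\gamma(\eps))\qquad\text{for small }\eps.
\end{equation}

We claim that, for every $x\in\Q^d$,
\begin{equation}\label{eq:sandwich}
\inf\phi\;\le\;m(\eps)\;\le\;\phi(x)\qquad\text{for small }\eps,
\end{equation}
where the threshold for $\eps$ may depend on $x$. The first inequality holds
because $m(\eps)$ is a value of $\phi$. For the second, we may assume that
$\phi(x)$ is finite. Let $K_\eps$ be the set of all $y\in\Q^d$ such that, for
all $i$ and $j$,
\[
-1/\eps\le y_j\le1/\eps
\qquad\text{and}\qquad
\begin{cases}
p_i(y)\ge\eps &\text{if }p_i(x)>0,\\
p_i(y)=0 &\text{if }p_i(x)=0,\\
p_i(y)\le-\eps &\text{if }p_i(x)<0.
\end{cases}
\]
Fix any rational $\eps>0$ so small that $x\in K_\eps$ and (\ref{eq:min}) holds.
Every point of $K_\eps$ gives $p_1,\dots,p_k$ the same signs as $x$ does, and
therefore lies in the same pieces as $x$. Thus $\phi$ agrees on $K_\eps$ with a
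linear polynomial. By Lemma~\ref{lem:vertex}, there is $y\in K_\eps$ with
$\phi(y)\le\phi(x)$ at which $d$ independent constraints of $K_\eps$ are tight.
This point satisfies $d$ independent equations from (\ref{eq:test}), so
$y=\gamma(\eps)$ for some test curve $\gamma$. By (\ref{eq:min}) we get
$m(\eps)\le\phi(y)\le\phi(x)$, which proves the claim.

Letting $\eps\to0^+$ in (\ref{eq:sandwich}), and then taking the infimum over
$x$, we obtain
\[
\inf\phi=\lim_{\eps\to0^+}m(\eps)\;\in\;\Q\cup\{\pm\infty\}.
\]
If $m$ is a rational constant, then the infimum is attained, because $m(\eps)$
is a value of $\phi$ for small $\eps$. Conversely, if the infimum is attained at
$x$, then the two ends of (\ref{eq:sandwich}) coincide, so $m$ is the rational
constant $\phi(x)$. Hence Algorithm~\ref{alg:main} is correct.

It remains to bound the running time. Let $N$ be the length of the input when
each coefficient is counted as one symbol. There are $\binom{3k+2d}{d}=O(N^d)$
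ways to choose $d$ equations from (\ref{eq:test}). For each choice, Cramer's rule
tests independence and finds $\gamma$ with $O(1)$ arithmetic operations, and
computing $\phi_\gamma$ takes $O(N)$ more. This makes $O(N^{d+1})$ arithmetic
operations and comparisons in total. Every number computed is a sum of at most
$N$ terms, each obtained from the coefficients of the $f_i$ by $O(1)$ operations,
so it has polynomial bit size.
\end{proof}

\begin{algorithm}[ht]
\SetAlgoNoLine
\KwIn{a sum $\phi$ of PL cost functions in the variables $x_1,\dots,x_d$.}
\KwOut{the infimum of $\phi$, and whether it is attained.}
$m:=+\infty$\;
\ForEach{set of $d$ independent equations from \textup{(\ref{eq:test})}}{
  $\gamma:=$ its solution\;
  $m:=$ the lexicographically smaller of $m$ and $\phi_\gamma$\;
}
\Return{$\lim_{\eps\to0^+}m(\eps)$, and whether $m$ is a rational constant}\;
\caption{Evaluation along test curves}
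\label{alg:main}
\end{algorithm}

As an illustration, let $d=1$, and let $\phi(x)=\lambda x$ for $x>0$ and
$\phi(x)=+\infty$ otherwise. The test curves are $0$, $\pm\eps$, and
$\pm1/\eps$, and the finite values along them are $\lambda\eps$ and
$\lambda/\eps$. For $\lambda=1$ we get $m=\eps$, so the infimum is $0$ and is not
attained. For $\lambda=0$ we get $m=0$, so the infimum is $0$ and is attained.
For $\lambda=-1$ we get $m=-1/\eps$, so the infimum is $-\infty$.

\section{Conclusion and Future Work}

We have seen that a PL VCSP in $d$ variables is solved by $O(N^d)$ symbolic
evaluations of its objective function. The proof uses only one property of the
encoding: the signs of $p_1,\dots,p_k$ at a point determine, in polynomial time,
a linear polynomial (or $+\infty$) that gives the value of $\phi$ there. It
therefore also applies when the pieces are described by arbitrary Boolean
combinations of linear constraints.

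Bodirsky, Mamino, and Viola also ask about semialgebraic cost functions. Our
argument does not cover them, since Lemma~\ref{lem:vertex} depends on linearity.
It would be interesting to know whether an equally explicit family of algebraic
test curves exists in that setting.

\end{document}
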